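# Undecidability of sharper Lagrangian conditions in Lipschitz vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the limiting normal cone can be reduced in the Lagrangian condition of Dutta and Tammer, if the condition is to remain true for all locally Lipschitz objectives. We show that no algorithm can answer this question. This is already so when the feasible set is a finite union of rational polyhedral cones in $\mathbb R^{16}$ and the proposed smaller cone is a fixed union of two subspaces. For rational polyhedral data the problem is $\Pi^0_1$-complete, because a false condition always has a piecewise linear counterexample. With the Clarke subdifferential the problem is decidable for one objective and undecidable for fifteen. As an application, no algorithmically verifiable constraint qualification is the weakest one for Lipschitz objectives and the Mordukhovich subdifferential, even for a single piecewise quadratic constraint.

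**Keywords** Non-convex vector optimization · Lagrangian conditions · Mordukhovich subdifferential · Constraint qualifications · Undecidability

## 1 Introduction

Consider the vector minimization problem (VP)

$$V-\min F(x),\quad\text{subject to}\quad x\in C,$$

where $C\subseteq\mathbb R^n$ is closed and $F:\mathbb R^n\to\mathbb R^l$ is locally Lipschitz. The space $\mathbb R^l$ is ordered by a closed convex pointed cone $K$ with non-empty interior and dual cone $K^*$. A point $x_0\in C$ is *locally weakly efficient* if $F(x)-F(x_0)\notin-\operatorname{int}K$ for all $x\in C$ near $x_0$. Dutta and Tammer (2006, Theorem 3.2) show that at such a point there is $v^*\in K^*\setminus\{0\}$ with

$$0\in\partial_L\langle v^*,F\rangle(x_0)+N, \tag{1}$$

where $N=N_L(C,x_0)$ is the limiting normal cone and $\partial_L$ is the Mordukhovich subdifferential. A smaller cone $N$ gives a sharper condition, so we use the following notions for a closed, possibly non-convex cone $N$.

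- $N$ is *admissible* for $C$ at $x_0$ if, for all $l$, $K$ and $F$ for which $x_0$ is locally weakly efficient, (1) holds with some $v^*\in K^*\setminus\{0\}$.
- $N$ is *Clarke admissible of order $l$* if the same is true for this fixed $l$ and $K=\mathbb R^l_+$, with the Clarke subdifferential $\partial^\circ$ in place of $\partial_L$.

When $C$ is given by constraints and $N$ is generated by their subgradients, a constraint qualification is a sufficient condition for admissibility.

For smooth problems the weakest constraint qualifications are known. They were found by Gould and Tolle (1971) for one objective, and by Haeser and Ramos (2020) and Stein and Volk (2022) for several. For Lipschitz objectives and non-convex multiplier cones there are sufficient conditions, among them the qualification in Dutta and Tammer (2006, Theorem 3.4), metric subregularity, and the asymptotic regularity of Mehlitz (2020). On semialgebraic data with rational coefficients, each of these conditions can be decided by the method of Tarski (1951). Stationarity of one given semialgebraic objective is also decidable; see Ye (2026) for its complexity in the piecewise affine case.

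We show that admissibility itself is undecidable. To every two-counter machine we assign a polyhedral feasible set in $\mathbb R^{16}$. A fixed subcone of its limiting normal cone, the union of two subspaces, is admissible exactly when the machine does not halt (Theorem 3.2). We also prove that piecewise linear objectives suffice to test admissibility on such sets (Theorem 3.1), which gives the exact degree of the problem (Theorem 3.3). Two convex pieces in $N$ are the least number for which undecidability occurs, and with the Clarke subdifferential it requires more than one objective (Proposition 3.1). Section 4 draws the consequence for constraint qualifications. We know of no earlier undecidability result for these questions.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ is its dual norm. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. A *polyhedral cone* means a finite union of convex cones, each given by finitely many non-strict homogeneous linear inequalities with rational coefficients.

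## 2 Preliminaries

We denote the Fréchet subdifferential by $\partial^F$. For a locally Lipschitz $f$, the set $\partial_Lf(x)$ consists of all limits of $p_k\in\partial^Ff(x_k)$ with $x_k\to x$. The map $\partial_Lf$ is locally bounded and has a closed graph. The set $\partial^\circ f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and it contains $\partial_Lf(x)$ (Clarke 1983; Rockafellar and Wets 1998). Hence an admissible cone is Clarke admissible of every order.

The Bouligand tangent cone is denoted by $T(C,x_0)$. The set $C$ is *geometrically derivable* at $x_0$ if $\operatorname{dist}(x_0+tu,C)=o(t)$ as $t\downarrow0$ for every $u\in T(C,x_0)$. A closed cone $C$ is geometrically derivable at $0$, with $T(C,0)=C$.

**Lemma 2.1** (Mordukhovich and Shao 1996) *Let $f_1,f_2:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^l$ and $z:\mathbb R^l\to\mathbb R$ be locally Lipschitz.*

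(i) $\partial_L(f_1+f_2)(x)\subseteq\partial_Lf_1(x)+\partial_Lf_2(x)$.

(ii) *If $x$ is a local minimizer of $f_1$ on a closed set $S$, then $0\in\partial_Lf_1(x)+N_L(S,x)$.*

(iii) $\partial_L(z\circ F)(x)\subseteq\bigcup\{\partial_L\langle v^*,F\rangle(x):v^*\in\partial_Lz(F(x))\}$.

The next lemma is the scalarization argument of Dutta and Tammer (2006), which uses the functional of Gerth and Weidner (1990).

**Lemma 2.2** *A cone $N$ is admissible if and only if $0\in\partial_Lf(x_0)+N$ for every locally Lipschitz $f:\mathbb R^n\to\mathbb R$ with a local minimum on $C$ at $x_0$.*

*Proof* Necessity is the case $l=1$. For sufficiency, fix $e\in\operatorname{int}K$ and put $z(y)=\inf\{t:te-y\in K\}$. This functional is sublinear, it is negative exactly on $-\operatorname{int}K$, and $\partial z(0)=\{v^*\in K^*:\langle v^*,e\rangle=1\}$. Apply the hypothesis to $f=z(F(\cdot)-F(x_0))$ and use Lemma 2.1(iii). □

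**Lemma 2.3** *Let $U\subseteq\mathbb R^n$ be open and $P\subseteq\mathbb R^n$ closed. The class of continuous functions $f$ with $\partial^Ff(x)\subseteq P$ for all $x\in U$ is closed under finite minima and locally uniform limits.*

*Proof* A Fréchet subgradient of a minimum is a Fréchet subgradient of each function attaining the minimum at that point.

Now let $f_k\to f$ locally uniformly and $p\in\partial^Ff(x)$. There is a $C^1$ function $\omega$ with $\nabla\omega(x)=p$ such that $f-\omega$ has a strict local minimum at $x$ (Rockafellar and Wets 1998, Proposition 8.5). Then $f_k-\omega$ has local minimizers $x_k\to x$. Thus $\nabla\omega(x_k)\in P$, and so $p\in P$. □

We now describe the machines. A *two-counter machine* $M$ has instructions $0,\dots,m$ and counters $a,b\in\{0,1,2,\dots\}$. Instruction $m$ is "halt". Every other instruction is of one of two types:

- increase a specified counter by one and jump to a specified instruction;
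- test a specified counter, jump to one instruction if it is zero, and otherwise decrease it by one and jump to another.

The machine starts at instruction $0$ with $a=b=0$. Recall that a problem is in $\Pi^0_1$ if its negative instances are recursively enumerable.

**Lemma 2.4** (Minsky 1967) *The set of two-counter machines that do not halt is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.*

Coding machines by piecewise affine maps is a standard device; see Koiran et al. (1994). We need a version with strict inequalities only. That undecidability can survive open constraints is known for timed and hybrid systems (Henzinger and Raskin 2000).

We code the configuration with instruction $j$ and counters $a,b$ by

$$\kappa=(2j+2^{-a},\,2^{-b})\in\mathbb R^2.$$

Let $\kappa_0=(1,1),\kappa_1,\dots$ be the codes along the run of $M$. Every code lies in one of the *boxes*

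$$Q=(2j+I)\times J,\qquad 0\le j\le m,\qquad I,J\in\{[0,\tfrac12],\{1\}\}.$$

Distinct boxes are at distance at least $1/2$ in the maximum norm. A box is *final* if $j=m$. On the codes in a non-final box $Q$, one step of $M$ acts by a rational affine map $A_Q:\mathbb R^2\to\mathbb R^2$. Its linear part is diagonal with entries in $\{1/2,1,2\}$, so $A_Q$ is $2$-Lipschitz.

A *track* is a pair $(e,k)\in\mathbb R\times\mathbb R^2$, regarded as an approximate code $k$ with error bound $e$. We write $(e,k)\to(e',k')$ if $0<e<1/4$ and there is a box $Q$ with $\operatorname{dist}(k,Q)<1/4$ such that either

- $Q$ is not final and $\|k'-A_Qk\|+2e<e'$ (an *ordinary step*), or
- $Q$ is final and $\|k'-\kappa_0\|<e'$ (a *reset*).

We use two tracks, so that one can be moved continuously while the other is checked.

**Definition 2.1** *Write the points of $\mathbb R^7$ as $p=(\varphi,e_1,k_1,e_2,k_2)$. Track 1 is* on *at $p$ if $\varphi\le1$, and track 2 is* on *if $\varphi\ge-1$. Put $D=2m+3$. Let $R_M$ be the set of pairs $(p,p')\in(-D,D)^{14}$ such that, for each track $i$ that is on at $p$,*

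$$(e_i,k_i)\to(e_i',k_i')\quad\text{and}\quad|\varphi'-\varphi|<e_i.$$

A track is off when a strict inequality holds. Hence $R_M$ is a finite union of sets given by strict rational affine inequalities, and it can be computed from $M$.

**Lemma 2.5** (i) *If $M$ halts, there is a Lipschitz curve $p:\mathbb R\to(-D,D)^7$ with a positive integer period such that $(p(\theta),p(\theta+1))\in R_M$ for all $\theta\in\mathbb R$.*

(ii) *Let $(p_n,p_{n+1})\in R_M$ for all $n\ge1$. Suppose there is $\mu>0$ such that the coordinate $e_i$ of $p_n$ is at least $\mu$ whenever track $i$ is on at $p_n$. Then $M$ halts.*

*Proof* (i) Let $\kappa_T$ be the halting code. Put $\tau_n=(3^{n-T}/5,\kappa_n)$ for $0\le n\le T$, and extend this sequence to $n\in\mathbb Z$ with period $T+1$. Then $\tau_n\to\tau_{n+1}$ for all $n$.

Choose a piecewise linear function $\varphi:\mathbb R\to[-2,2]$ of period $1$ that equals $2$ on $[0,1/4]$ and $-2$ on $[1/2,3/4]$. Let track 1 move affinely from $\tau_n$ to $\tau_{n+1}$ on $[n,n+1/4]$, and let track 2 do so on $[n+1/2,n+3/4]$. Between these intervals each track stays constant.

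A track moves only while it is off. So if it is on at time $\theta$, its values at $\theta$ and $\theta+1$ are $\tau_n$ and $\tau_{n+1}$ for some $n$. Since $\varphi(\theta+1)=\varphi(\theta)$, the assertion follows.

(ii) Let $\varphi_n$ be the first coordinate of $p_n$. We assume $\varphi_1\le0$ and use track 1; the other case is symmetric. In this proof $(e_n,k_n)$ denotes track 1 of $p_n$.

Suppose the track is on at $p_1,\dots,p_{n-1}$ and at most one of the steps from these points is a reset. Then $e_1,\dots,e_{n-1}$ split into at most two blocks, in each of which every term exceeds twice the preceding one. All terms are below $1/4$, so their sum is below $1$. Thus $\varphi_n<1$, and the track is on at $p_n$. By induction it remains on up to and including its second reset. Since $\mu\le e_n<1/4$, a block cannot be infinite. Hence there are a first and a second reset, say at $n_1<n_2$.

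We claim that

$$\|k_n-\kappa_{n-n_1-1}\|<e_n\qquad(n_1<n\le n_2). \tag{2}$$

For $n=n_1+1$ this is the reset condition. Suppose (2) holds for $n$. Put $t=n-n_1-1$, and let $Q$ be the box used in step $n$. Then $\operatorname{dist}(\kappa_t,Q)<1/2$, so $\kappa_t\in Q$. If $n<n_2$, the box is not final, $\kappa_{t+1}=A_Q\kappa_t$, and

$$\|k_{n+1}-\kappa_{t+1}\|\le\|k_{n+1}-A_Qk_n\|+2\|k_n-\kappa_t\|<e_{n+1}.$$

This proves (2). For $n=n_2$ the box containing $\kappa_t$ is final, so $M$ halts. □

## 3 Main results

We first note that the limiting normal cone can be reduced even for very simple sets, and that there need not be a smallest replacement.

**Example 3.1** Let $C=\{x\in\mathbb R^2_+:x_1x_2=0\}$, and put

$$N_1=\mathbb R^2_-\cup\mathbb R_+(1,0),\qquad N_2=\mathbb R^2_-\cup\mathbb R_+(0,1).$$

Then $N_L(C,0)=N_1\cup N_2$. Let a locally Lipschitz $f$ have a local minimum on $C$ at $0$. In the manner of Clarke and Ledyaev (1994), minimize $f+\varepsilon|\cdot|$ on the triangle $\{x\in\mathbb R^2_+:x_1+\varepsilon x_2\le\varepsilon^2\}$. For small $\varepsilon$ a minimizer does not lie in $C\setminus\{0\}$. So the normal cone to the triangle at that point lies in $\mathbb R^2_-\cup\mathbb R_+(1,\varepsilon)$. Using Lemma 2.1 and letting $\varepsilon\downarrow0$, we get $0\in\partial_Lf(0)+N_1$.

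Thus $N_1$ is admissible, and by symmetry so is $N_2$. Their intersection is not, as $f(x)=-\min\{x_1,x_2\}$ shows.

Our first theorem shows that a failure of admissibility can always be described by finitely many rational numbers.

**Theorem 3.1** *Let $C\subseteq\mathbb R^n$ be closed and geometrically derivable at $x_0$, and let $N$ be a closed cone. Then $N$ fails to be admissible if and only if there is a function*

$$f(x)=\min_{1\le i\le q}\ \max_{1\le j\le q}\ \langle a_{ij},x\rangle,\qquad a_{ij}\in\mathbb Q^n, \tag{3}$$

*such that*

$$f>0\ \text{ on }\ T(C,x_0)\setminus\{0\}\qquad\text{and}\qquad0\notin\partial_Lf(0)+N. \tag{4}$$

*Proof* We may take $x_0=0$. A continuous positively homogeneous function that is positive on $T(C,0)\setminus\{0\}$ has a local minimum on $C$ at $0$. So (4) contradicts admissibility, even if the $a_{ij}$ are real.

Conversely, suppose $N$ is not admissible. Lemma 2.2 gives a locally Lipschitz $f_0$ with $f_0(0)=0$, $f_0\ge0$ on $C$ near $0$, and $0\notin\partial_Lf_0(0)+N$. Hence there is a compact set $P$, disjoint from $-N$, that contains $\partial^Ff_0(x)$ for all $x$ near $0$.

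*Step 1: a homogeneous counterexample.* Put

$$h(x)=\lim_{\delta\downarrow0}\ \inf_{0<t<\delta}\ f_0(tx)/t.$$

On any fixed ball and for small $t$, the functions $f_0(t\,\cdot)/t$ are equi-Lipschitz, vanish at $0$, and have their Fréchet subgradients in $P$. On that ball each infimum is a uniform limit of finite minima, and the limit in $\delta$ is uniform. By Lemma 2.3, $\partial^Fh(x)\subseteq P$ for all $x$. The function $h$ is Lipschitz and positively homogeneous, and geometric derivability gives $h\ge0$ on $T(C,0)$.

Add $\sigma|\cdot|$ to $h$ and replace $P$ by its closed $\sigma$-neighbourhood, for a small $\sigma>0$. By Lemma 2.1(i) we may then assume

$$\partial^Fh(x)\subseteq P\ \text{ for all }x,\qquad h\ge\sigma|\cdot|\ \text{ on }T(C,0),\qquad r:=\operatorname{dist}(P,-N)>0.$$

In this proof distances are Euclidean, $\Lambda$ is a Lipschitz constant of $h$, and $S$ is the unit sphere.

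*Step 2: a minimum of convex functions.* Fix $k\ge\Lambda$ with $4\Lambda^2/k<\min\{r,\sigma\}$. For $a\in S$ define the sublinear function

$$g_a(x)=(h(a)+k)|x|-k\langle a,x\rangle,$$

and put $H=\min_{a\in S}g_a$. For $x\in S$ we have $g_a(x)=h(a)+\frac k2|x-a|^2$. Therefore $h-\Lambda^2/(2k)\le H\le h$ on $S$, and $H>0$ on $T(C,0)\cap S$.

Let $x\in S$ and $H(x)=g_a(x)$. From $g_a(x)\le h(x)$ we get $|x-a|\le2\Lambda/k$. Put $\alpha=h(a)-k\langle a,x\rangle$. By the minimality of $a$ and homogeneity,

$$h(y)\ge k\langle x,y\rangle+\alpha|y|\qquad\text{for all }y,$$

with equality at $y=a$. Thus $kx+\alpha a\in\partial^Fh(a)\subseteq P$. Moreover,

$$\nabla g_a(x)-(kx+\alpha a)=h(a)(x-a)-\tfrac k2|x-a|^2a,$$

and this vector has norm at most $4\Lambda^2/k<r$. We conclude that

$$\nabla g_a(x)\notin-N\quad\text{whenever }x\in S\text{ and }H(x)=g_a(x). \tag{5}$$

*Step 3: finitely many linear pieces.* For $\nu\ge1$ choose a finite $1/\nu$-net $S_\nu$ in $S$. For $a\in S_\nu$ choose a maximum $g_{a,\nu}$ of finitely many rational linear forms with $|g_{a,\nu}-g_a|\le|\cdot|/\nu$. Then $f_\nu=\min_{a\in S_\nu}g_{a,\nu}$ has the form (3). The functions $f_\nu$ are equi-Lipschitz and converge to $H$ uniformly on $S$. So the first part of (4) holds for large $\nu$.

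Suppose the second part fails for infinitely many $\nu$. By homogeneity, along a subsequence there are $x_\nu\in S\cup\{0\}$ and $p_\nu\in\partial^Ff_\nu(x_\nu)$ with $p_\nu\to p\in-N$.

If $x_\nu=0$ infinitely often, then $\langle p_\nu,\cdot\rangle\le f_\nu$ for these $\nu$. Hence $\langle p,\cdot\rangle\le H\le h$ and $p\in\partial^Fh(0)\subseteq P$, which is impossible.

Otherwise we may assume $x_\nu\to x\in S$ and $f_\nu(x_\nu)=g_{a_\nu,\nu}(x_\nu)$ with $a_\nu\to a$. Then $p_\nu$ is a subgradient of the convex function $g_{a_\nu,\nu}$ at $x_\nu$. In the limit, $H(x)=g_a(x)$ and $p=\nabla g_a(x)$. This contradicts (5). □

We come to the main construction. Let $E=\mathbb R\times\mathbb R^7$. Write the points of $E\times E=\mathbb R^{16}$ as $z=(x,y)$, with $x=(s,u)$ and $y=(t,w)$. The proposed cone is

$$N_0=(E\times\{0\})\cup(\{0\}\times E).$$

With this cone, (1) says that some subgradient has zero $x$-part or zero $y$-part.

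Fix a machine $M$, and put $\pi(s,u)=Du/s$ for $s>0$. Define a *wall* $W$ and a *gate* $G\subseteq W$ by

$$W=\{(x,y):\|y\|=2\|x\|\},$$

$$G=\{(x,y)\in W:\ s>0,\ t>0,\ (\pi(x),\pi(y))\in R_M\}.$$

Let $C'$ be the union of $W\setminus G$ and its image under the exchange $(x,y)\mapsto(y,x)$. The feasible set is

$$C_M=C'\ \cup\ \{(x,0):s\le0\}\ \cup\ \{(0,y):t\le0\}. \tag{6}$$

**Theorem 3.2** *The set $C_M$ is a polyhedral cone that can be computed from $M$, and $N_0\subseteq N_L(C_M,0)$. Moreover:*

(i) *If $M$ does not halt, then $N_0$ is admissible for $C_M$ at $0$.*

(ii) *If $M$ halts, there is a Lipschitz map $F:\mathbb R^{16}\to\mathbb R^{15}$ for which $0$ is weakly efficient on all of $C_M$ with respect to $\mathbb R^{15}_+$, but*

$$0\notin\partial^\circ\langle v^*,F\rangle(0)+N_0\qquad\text{for all }v^*\in\mathbb R^{15}_+\setminus\{0\}.$$

*Proof* Since $R_M\subseteq(-D,D)^{14}$, a point of $W$ lies in $G$ exactly when

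$$\|u\|<s,\qquad\|w\|<t,\qquad\bigl(Du/s,\ Dw/(2s)\bigr)\in R_M.$$

Here we used that the first two inequalities force $t=2s$ on $W$. After multiplication by $s$, these conditions are built from strict homogeneous rational linear inequalities by finite unions and intersections. Hence $W\setminus G$, and with it $C_M$, is a computable polyhedral cone.

Near a point $(x,0)$ with $s<0$, the set $C_M$ coincides with $E\times\{0\}$. Letting $x\to0$ gives $\{0\}\times E\subseteq N_L(C_M,0)$. By symmetry, $N_0\subseteq N_L(C_M,0)$.

(i) Suppose $N_0$ is not admissible, and take $f$ from Theorem 3.1. Let $\Lambda$ be a Lipschitz constant of $f$ in the maximum norm. By homogeneity, $\partial_Lf(z)\subseteq\partial_Lf(0)$ for all $z$. The latter set is compact and disjoint from $N_0$. So there is $c>0$ with

$$\|\xi\|_1>c\ \text{ and }\ \|\eta\|_1>c\qquad\text{for all }z\text{ and all }(\xi,\eta)\in\partial_Lf(z). \tag{7}$$

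Given $(x,y)$ and $r>\|y\|$, let $\tilde y$ minimize $f(x,\cdot)+c\|\cdot-y\|$ on the closed ball of radius $r$ about $0$. If $\|\tilde y\|<r$, then Lemma 2.1, applied on the set $\{x\}\times E$, gives $(\xi,\eta)\in\partial_Lf(x,\tilde y)$ with $\|\eta\|_1\le c$. This contradicts (7). Hence

$$\|\tilde y\|=r\qquad\text{and}\qquad f(x,\tilde y)\le f(x,y)-c(r-\|y\|). \tag{8}$$

The same holds with the roles of the two variables exchanged.

Starting from $(0,0)$, apply (8) alternately to the two variables, with radii $2,4,8,\dots$. Put $a_{-1}=a_0=0$. The $n$th application keeps the component $a_{n-1}$ and replaces $a_{n-2}$ by a vector $a_n$ of norm $2^n$. The resulting point $z_n$ satisfies

$$f(z_n)\le f(z_{n-1})-c\,(2^n-\|a_{n-2}\|)\le-c\,2^{n-1},$$

where $z_0=0$. Since $f\ge0$ on $C_M$, and $C_M$ is invariant under the exchange,

$$\operatorname{dist}\bigl((a_n,a_{n+1}),C_M\bigr)\ge c\,2^n/\Lambda\qquad(n\ge1). \tag{9}$$

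The point $(a_n,a_{n+1})$ lies in $W$, so by (9) it lies in $G$. Thus $a_n=2^n(1,p_n/D)$ with $p_n=\pi(a_n)$, and $(p_n,p_{n+1})\in R_M$.

Suppose track $i$ is on at $p_n$, and let $e_i$ be its error bound. Replace the corresponding coordinate of $a_n$ by zero. This moves $(a_n,a_{n+1})$ by $2^ne_i/D$. The new point is still in $W$. It is not in $G$, because a track that is on must have a positive error bound. So it lies in $C_M$, and (9) gives $e_i\ge cD/\Lambda$. By Lemma 2.5(ii), $M$ halts.

(ii) Let $p$ be the curve from Lemma 2.5(i), with period $T+1$, and put $\lambda=2^{T+1}$. Define $\gamma:\mathbb R\to\mathbb R^7$ by

$$\gamma(s)=\frac sD\,p(\log_2s)\quad(s>0),\qquad\gamma(s)=0\quad(s\le0).$$

Since $p$ is bounded and Lipschitz, $\gamma$ is Lipschitz. Also $\gamma(\lambda s)=\lambda\gamma(s)$, and $\|\gamma(s)\|<s$ for $s>0$. Put

$$U(z)=(u-\gamma(s),\,w-\gamma(t))\in\mathbb R^{14},\qquad\Psi(z)=\|U(z)\|+s_-+t_-.$$

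We claim that $\Psi>0$ on $C_M\setminus\{0\}$. Let $z\ne0$ and $\Psi(z)=0$. Then $x=(s,\gamma(s))$ and $y=(t,\gamma(t))$, with $\|x\|=s$ and $\|y\|=t$. So $z$ is not in the last two sets in (6). If $z\in W$, then $t=2s>0$, and with $\theta=\log_2s$ we have

$$(\pi(x),\pi(y))=(p(\theta),p(\theta+1))\in R_M.$$

Thus $z\in G$. The same argument applies to $(y,x)$. Hence $z\notin C'$, which proves the claim.

The set $\{z\in C_M:1\le\|z\|\le\lambda\}$ is compact, and $\Psi(\lambda z)=\lambda\Psi(z)$. So there is $c>0$ with $\Psi\ge3c\|\cdot\|$ on $C_M$.

On $\mathbb R^{14}$ take the linear forms $b_j(\omega)=14\omega_j$ for $j\le14$ and $b_{15}(\omega)=-14\sum_j\omega_j$. They sum to zero, so each is at least $-14\max_jb_j$. It follows that $\max_jb_j(\omega)\ge\|\omega\|$. Define $F=(f_1,\dots,f_{15})$ by

$$f_j(z)=b_j(U(z))+s_-+t_--c(s+t).$$

Then $F$ is Lipschitz, $F(0)=0$, and on $C_M$

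$$\max_jf_j(z)\ge\Psi(z)-2c\|z\|\ge c\|z\|.$$

So $0$ is weakly efficient, and even efficient.

Finally, let $v^*\in\mathbb R^{15}_+\setminus\{0\}$, normalized to have coordinate sum $1$. For some $\beta,\beta'\in\mathbb R^7$,

$$\langle v^*,F\rangle(z)=\bigl[\langle\beta,u-\gamma(s)\rangle+s_--cs\bigr]+\bigl[\langle\beta',w-\gamma(t)\rangle+t_--ct\bigr].$$

Every Clarke subgradient of this function has $u$-component $\beta$. If $\beta=0$, its $s$-component lies in $[-1-c,-c]$. In both cases its $x$-part is non-zero. Its $y$-part is non-zero for the same reason. Hence no Clarke subgradient lies in $N_0=-N_0$. □

**Theorem 3.3** (i) *The problem of deciding, for polyhedral cones $C,N\subseteq\mathbb R^n$, whether $N$ is admissible for $C$ at $0$ is $\Pi^0_1$-complete. Hardness holds already for $n=16$ and $N=N_0\subseteq N_L(C,0)$.*

(ii) *For each fixed $l\ge15$, Clarke admissibility of order $l$ is undecidable on the same instances.*

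(iii) *There is no computable function of $(C,N)$ that bounds the least $q$ in (3)–(4) for all non-admissible pairs.*

*Proof* (i) For polyhedral $C,N$ and a given function (3), condition (4) is a first-order sentence over the ordered field of reals. It is therefore decidable (Tarski 1951). By Theorem 3.1, a search through all functions (3) terminates exactly when $N$ is not admissible. So the problem is in $\Pi^0_1$. By Theorem 3.2, $N_0$ is admissible for $C_M$ exactly when $M$ does not halt. Lemma 2.4 gives completeness.

(ii) Repeating a component extends the map in Theorem 3.2(ii) to any $l\ge15$. So $N_0$ is Clarke admissible of order $l$ for $C_M$ exactly when $M$ does not halt.

(iii) For fixed $q$, the existence of real $a_{ij}$ satisfying (3)–(4) is again a first-order sentence. A computable bound on $q$ would therefore decide admissibility. □

The next result shows which features of the problem are responsible for this. We write $N^\circ=\{u:\langle p,u\rangle\le0\ \text{for all }p\in N\}$.

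**Proposition 3.1** *Let $C\subseteq\mathbb R^n$ be a closed cone, $x_0=0$, and $N=N_1\cup\dots\cup N_r$ with closed convex cones $N_i$.*

(i) *$N$ fails to be Clarke admissible of order $1$ if and only if there are $u_i\in N_i^\circ$ with $\operatorname{co}\{u_1,\dots,u_r\}\cap C=\emptyset$.*

(ii) *If $r=1$, then $N$ is admissible if and only if $N^\circ\subseteq C$.*

*Both criteria are decidable for polyhedral data.*

*Proof* (i) Let $f$ have a local minimum on $C$ at $0$, with $0\notin\partial^\circ f(0)+N$. Separation gives $u_i\in N_i^\circ$ at which the Clarke directional derivative $f^\circ(0,\cdot)$ is negative. By sublinearity it is negative on $Q=\operatorname{co}\{u_1,\dots,u_r\}$. Since $C$ is a cone, $Q\cap C=\emptyset$.

Conversely, let $\delta>0$ be the Euclidean distance from such a set $Q$ to $C$, and put

$$f(x)=\inf\{|x-tu|-\delta t:\ t\ge0,\ u\in Q\}.$$

Then $f\ge0$ on $C$, $f(0)=0$, and $f$ is convex and Lipschitz. Every $p\in\partial f(0)$ satisfies $\langle p,u_i\rangle\le f(u_i)\le-\delta$. So $-p\notin N_i$ for each $i$.

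(ii) If $N^\circ\subseteq C$, apply Lemma 2.1(ii) with $S=N^\circ$, and then Lemma 2.2. Otherwise the convex function constructed in (i) is a counterexample.

For polyhedral data both criteria are first-order sentences. □

*Remark 3.1* The question is also decidable if only strictly differentiable objectives are allowed, with $l$ given and $K=\mathbb R^l_+$. For a cone $C$, condition (1) then fails exactly when some matrix $A$ satisfies $AC\cap(-\operatorname{int}\mathbb R^l_+)=\emptyset$ and $A^{\mathrm T}v^*\notin-N$ for all $v^*\in\mathbb R^l_+\setminus\{0\}$.

*Remark 3.2* We do not claim that the dimension $16$ is minimal. We also leave open whether Clarke admissibility of order $l$ is decidable for $2\le l\le14$.

## 4 Applications to inequality constrained problems

Let $C=\{z:g(z)\le0\}$, where $g$ is locally Lipschitz and $g(0)=0$. We say that $g$ has the *multiplier property* if, for every problem (VP) on $C$ for which $0$ is locally weakly efficient, there are $v^*\in K^*\setminus\{0\}$ and $\lambda\ge0$ with

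$$0\in\partial_L\langle v^*,F\rangle(0)+\lambda\,\partial_Lg(0).$$

Dutta and Tammer (2006, Theorem 3.4) obtain this property under the qualification $0\notin\operatorname{co}\partial_Lg(0)$. We now show that no verifiable weakening of this hypothesis can be the weakest one.

Call $g$ *piecewise quadratic* if it is a continuous selection of finitely many rational polynomials of degree at most two, with its graph given by a semialgebraic formula over $\mathbb Q$.

**Theorem 4.1** *From a two-counter machine $M$ one can compute a locally Lipschitz, piecewise quadratic function $g_M:\mathbb R^{16}\to\mathbb R$ with $g_M(0)=0$ that has the multiplier property if and only if $M$ does not halt.*

*Proof* Write the cone $C'$ in (6) as $\bigcup_i\{z:\langle d_{ij},z\rangle\le0\text{ for all }j\}$ with rational $d_{ij}$. Put $\rho(z)=\min_i\max_j\langle d_{ij},z\rangle_+$ and

$$g_M(z)=\min\bigl\{\rho(z)^2,\ \|y\|+s_+^2,\ \|x\|+t_+^2\bigr\}.$$

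This function is non-negative, locally Lipschitz and piecewise quadratic. By (6), its zero set is $C_M$.

Let $B$ be the unit ball of $\|\cdot\|_1$ in $E$. The three functions in the minimum have limiting subdifferentials $\{0\}$, $\{0\}\times B$ and $B\times\{0\}$ at the origin. Hence

$$\partial_Lg_M(0)\subseteq(\{0\}\times B)\cup(B\times\{0\}).$$

Near a point $(x,0)$ with $s<0$ we have $g_M(z)=\|y\|$, so the subdifferential at that point is $\{0\}\times B$. Letting $x\to0$ and using the symmetric argument, we see that the inclusion is an equality. Therefore $\bigcup_{\lambda\ge0}\lambda\,\partial_Lg_M(0)=N_0$, and Theorem 3.2 applies. □

Call a constraint qualification *verifiable* if some algorithm accepts exactly those locally Lipschitz, piecewise quadratic functions $g$ that satisfy it at the origin. The algorithm may run forever on other inputs. Every qualification expressible by a first-order formula in the graph of $g$ is verifiable. This includes those mentioned in the introduction.

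**Corollary 4.1** *Let a verifiable constraint qualification imply the multiplier property. Then there is a locally Lipschitz, piecewise quadratic function on $\mathbb R^{16}$ that has the multiplier property but violates the qualification.*

*Proof* Otherwise the algorithm would accept $g_M$ exactly when $M$ does not halt, contrary to Lemma 2.4. □
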